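# A Sharp Threshold for Exact Decomposition of Imperfect Information Games with Public Moves

Claude

*Autonomous unpublished manuscript*

## Abstract

Decomposition solves a perfect information game exactly, with memory that depends on the length of the game rather than its size. Its imperfect information counterpart, CFR-D, returns an approximation. We ask how much hidden information exact decomposition can tolerate. We consider two-player zero-sum games in which each player is dealt one private type, from fixed sets of sizes $k_1$ and $k_2$, and all later moves are sequential and public. Every subgame then has $k=k_1+k_2$ information sets at its root. If $k\le3$, or if $k=4$ and there are no chance moves after the deal, an exact equilibrium can be found with memory polynomial in the depth and payoff length. In every other case, deciding whether the value is zero is EXP-complete for games described by circuits, so no such algorithm exists unless EXP = PSPACE. At the same threshold, unconditionally, the worst-case number of extreme subgame summaries jumps from singly to doubly exponential in the depth. With public chance moves, exact re-solving is already EXP-hard for subgames that have the same root information sets and counterfactual values as rock-paper-scissors.

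## Introduction

In a perfect information game, a subgame can be replaced by one number. Depth-first search uses this fact to find an exact solution while storing only one line of play. Burch, Johanson, and Bowling (2014) identified what should replace that number under imperfect information: our own probability of reaching each root information set, together with the opponent's counterfactual values. They used this summary to re-solve discarded subgames, and to solve games in reduced space with CFR-D. Nested re-solving (Moravčík et al. 2017; Brown and Sandholm 2017) builds on the same summary.

CFR-D is iterative, and it stops with some error. One might suspect that exactness is lost only because poker has so many private hands. If there are just a few hands, a summary is just a few numbers, and an exact depth-first method seems plausible. How few would be enough?

We answer this question for games with one private deal followed by sequential public moves. Let $D$ be the depth, $L$ the number of bits in a payoff, and $k$ the fixed number of root information sets, counting both players. We call public chance moves *coins*.

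| | $k\le3$, or $k=4$ without coins | $k\ge4$ with coins, or $k\ge5$ |
|---|---|---|
| Extreme summaries of a subgame | at most $4^{D+1}$ | $2^{2^{\Omega(D)}}$ in some games |
| Is the value zero? (rules given by a circuit) | PSPACE-complete | EXP-complete |
| Memory for an exact solution | $O(D(D+\log L))$ bits | not polynomial in $D,L$ unless EXP = PSPACE |

The threshold depends only on the total $k$, and not on how the hidden information is divided between the players.

Explicit game trees can be solved in polynomial time by linear programming (Koller, Megiddo, and von Stengel 1994), which puts succinct games in EXP. The known matching lower bounds (Feigenbaum, Koller, and Shor 1995; Feige and Kilian 1997) use exponentially many hidden states. Li, Zanuttini, and Ventos (2024) showed that making all actions public does not by itself make a game easier. Backward induction for such games goes back to Ponssard (1975). When only one player has private information, it matches the recursion for multi-objective stochastic games (Chen et al. 2013). That literature gives PSPACE-hardness for an unbounded number of objectives, decidability for stopping games with two objectives (Brenguier and Forejt 2016), and approximation algorithms (Ashok et al. 2020). We know of no published EXP-hardness result with a constant number of types and sequential public moves, nor of a threshold in that number.

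Our lower bounds concern exact solutions. The values that they distinguish are doubly exponentially close, so they do not conflict with the guarantees of CFR-D.

## Notation and Background

In a *$(k_1,k_2)$-game*, player one is privately dealt a type $i\in\{0,\dots,k_1-1\}$ and player two a type $j\in\{0,\dots,k_2-1\}$, uniformly and independently. Play then descends a binary tree of depth at most $D\ge1$, and both players observe every move. Each internal node belongs to player one, to player two, or to a fair coin. Each leaf holds a matrix $A$ of $L$-bit integers, and player one pays $A(i,j)$ to player two. Other rational deals and biased coins can be absorbed into the payoffs.

The states below a node $s$ form a subgame with $k=k_1+k_2$ root information sets. Give the types weights $x\in\mathbb R_+^{k_1}$ and $y\in\mathbb R_+^{k_2}$, called *ranges*. Let $u(i,j;\sigma,\tau)$ be the expected payment in the subgame under strategies $\sigma$ and $\tau$. The value of the subgame is

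$$V_s(x,y)=\min_\sigma\max_\tau\sum_{i,j}x_iy_j\,u(i,j;\sigma,\tau).$$

By the minimax theorem the order of the players is irrelevant. So $V_s$ is convex in $x$, concave in $y$, and positively homogeneous in each. If all payoffs are at most $M$ in absolute value, then

$$|V_s(x,y)-V_s(x',y)|\le M\,\|x-x'\|_1\,\|y\|_1. \tag{1}$$

The *mirror image* of a game exchanges the players and negates the payoffs. It negates the value.

A game is either listed explicitly or *given by a circuit*. In the second case $D$ is written in unary, and the circuit maps a sequence of moves to the owner or payoff matrix of the node reached. Memory means working memory, with read-only input and write-only output. Asymptotic constants may depend on $k$.

## Tables of Subgame Summaries

**Definition 1.** A *summary* is a pair $(x,v)\in\mathbb R_+^{k_1}\times\mathbb R^{k_2}$. A player one strategy $\sigma$ *meets* it if $\max_\tau\sum_i x_i\,u(i,j;\sigma,\tau)\le v_j$ for every $j$. Let $K_s$ be the set of summaries met by some strategy in subgame $s$.

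Finding a strategy that meets a summary is the re-solving problem of Burch et al., with no error allowed. We have $V_s(x,y)=\min\{y\cdot v:(x,v)\in K_s\}$.

At a leaf, $K_s=\{(x,v):x\ge0,\ v\ge A^\top x\}$ and $V_s=x^\top Ay$. At an internal node, mark the two children with primes. The standard recursions are as follows.

| Node | $K_s$ | $V_s(x,y)$ |
|---|---|---|
| Player one | $K'+K''$ | $\min_{x'+x''=x}V'(x',y)+V''(x'',y)$ |
| Player two | $K'\cap K''$ | $\max_{y'+y''=y}V'(x,y')+V''(x,y'')$ |
| Coin | $\{(x,\frac{v'+v''}2):(x,v')\in K',\ (x,v'')\in K''\}$ | $\frac12(V'(x,y)+V''(x,y))$ |

All ranges in these splits are nonnegative. In the first row, type $i$ takes the first action with probability $x'_i/x_i$.

Thus $K_s$ is a polyhedral cone in $\mathbb R^k$. It is full-dimensional, since it contains every summary with large enough $v$. It is pointed, since $(0,v)\in K_s$ only if $v\ge0$. We call the list of its extreme rays the *table* of the subgame. The table plays the role of an endgame database entry, as it generates every summary that any trunk could ask the subgame to meet.

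Consider the rock-paper-scissors subgame of Burch et al., with the re-solving player named player one. The opponent has already chosen, so $(k_1,k_2)=(1,3)$. The table has one entry for each of our three actions, and three more that raise a single $v_j$. The equilibrium summary is $x=1$, $v=(0,0,0)$, and only uniform play meets it.

**Definition 2.** A *class* of games is specified by $k_1$, $k_2$, and whether coins are allowed. It is *narrow* if $k\le3$, or if $k=4$ and coins are not allowed. Otherwise it is *wide*.

## Exact Decomposition in Narrow Classes

A cross-section of $K_s$ is a polytope of dimension $k-1$. In low dimension, such a polytope cannot have many more facets than vertices, or the reverse. This keeps tables small enough to be recomputed on demand.

**Theorem 1.** *Fix a narrow class. Every table has at most $4^{D+1}$ entries. With $O(D(D+\log L))$ bits of memory, one can output the exact value and an exact equilibrium. With the same memory, one can output a strategy meeting any given summary in $K_s$ with $L$-bit rational entries. For games given by circuits, deciding whether the value is zero is PSPACE-complete.*

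**Proof.** Let $\nu(K)$ be the larger of the number of extreme rays and the number of facets of $K$. At a leaf, $\nu=k$. A sum of two cones has at most as many extreme rays as the two together, and an intersection has at most as many facets.

If $k=2$, then $\nu=2$ always. If $k=3$, the cross-section is a polygon, so $\nu(K_s)\le\nu(K')+\nu(K'')$ at a player's node. This also holds at a coin. Indeed, $V_s$ is then determined by a homogeneous piecewise linear function of one player's two weights, and $\nu(K_s)$ is two plus its number of pieces. Averaging two such functions at most adds their numbers of pieces.

If $k=4$, the cross-section is three-dimensional. By Euler's formula, each of its vertex and facet counts is at most twice the other. Without coins this gives $\nu(K_s)\le2(\nu(K')+\nu(K''))$. In all cases $\nu\le4^{D+1}$.

Represent each cone by its list of integer facet normals. By the recursions, $K_s$ is a linear image of a pointed cone $Q\subseteq K'\times K''$, cut out by at most $k$ further equations. Find the extreme rays of $Q$ by trying all sets of $2k-1$ constraints. Find the facets of $K_s$ by trying all sets of $k-1$ images of these rays, and discard repeats.

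This step uses a constant number of nested loops and determinants of constant size. It therefore runs in space logarithmic in its input, and multiplies bit lengths by at most a constant. Every list has total length $2^{O(D)}L$. We do not store the lists, but recompute each bit when it is requested. The recursion has $D$ levels, each using $O(D+\log L)$ bits.

To meet $(x,v)\in K_s$, take the first vertex of the nonempty pointed polyhedron of points of $Q$ that map to $(x,v)$. It is found by the same enumeration, and gives a summary for each child. At a player one node, play the first action with probability $x'_i/x_i$, or arbitrarily if $x_i=0$. Continue in both children. By induction, the resulting strategy meets $(x,v)$. Bit lengths again grow by a constant factor per level, so recomputing these summaries along the current path fits the same memory bound.

To solve the game, let $x$ and $y$ be uniform, and start from a vertex of $\{v:(x,v)\in K_{\rm root}\}$ that minimises $y\cdot v$. Use the mirror image for player two. Finally, PSPACE-hardness holds already for the game of a quantified Boolean formula, which ignores the types. ∎

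## Hardness in Wide Classes

One more root information set changes the picture completely.

**Theorem 2.** *Fix a wide class.*

*(a) There are games of depth at most $D$ whose root table has $2^{2^{\Omega(D)}}$ entries.*

*(b) Deciding whether the value is zero is EXP-complete for games given by circuits. For explicit trees it is P-complete under logspace reductions, even when the depth is logarithmic in the number of nodes.*

*Both parts hold with payoffs of $O(D\log D)$ bits.*

The proof is in the appendix. It treats the weight of each type, other than each player's type 0, as a real-valued register. Offering one type the choice to terminate or follow, as in the re-solving game of Burch et al., lets its owner overwrite that register. There are $k-2$ registers. Two suffice when coins are available, and a third can replace the coins.

The obstacle is that values are convex in $x$, while computation needs functions that are not. We write a function $\psi$ as $(p-q)/2$ with $p$ and $q$ convex. Such differences are closed under composition (Hartman 1959). For a 1-Lipschitz $h$, we have

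$$\frac{p(u)+q(u)}2+h(\psi(u))=\min_w\Big[h(w)+\max\{p(u)-w,\ q(u)+w\}\Big].$$

The right side describes a small game. Player one writes a guess $w$ for $\psi(u)$ into the second register. A coin then decides whether play continues from $w$, or player two gets to claim that the guess is too high or too low. Each continuation needs only one of the two registers, so the other can be reused. Repeated halving composes $m$ functions in depth $O(\log m)$, and composing the maps $u\mapsto|u-c|/2$ is enough to evaluate circuits.

## Exact Re-Solving

Theorem 2 leaves open whether the difficulty lies in finding the counterfactual values. If it did, exact re-solving from stored values might still be cheap. The following result rules this out, unless EXP = PSPACE.

**Theorem 3.** *Consider $(1,3)$-games with coins, or $(1,4)$-games without coins. Suppose we are promised that $x=1$, $v=0$ is the summary of an equilibrium strategy, and that all strategies meeting it take the same first action with probability one. Finding that action is EXP-hard for games given by circuits, and P-hard for explicit trees of logarithmic depth.*

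The proof is in the appendix. In the first case, the stored information is identical to that for rock-paper-scissors. Because the first action is deterministic, it is just as hard to estimate its probability under an exactly safe strategy to within $1/3$.

## Conclusions

For games with one private deal and sequential public moves, we have classified every fixed number of types. Exact decomposition works with memory polynomial in the depth and payoff length for up to three root information sets, or four without public chance. Beyond that point, tables can be doubly exponential, and exact solving is as hard as it is for arbitrary succinct two-player zero-sum games with perfect recall. Unless EXP = PSPACE, a solver with depth-first memory must therefore accept some error even when one player holds one of three cards and the other holds nothing. Theorem 1 does not cover hidden or simultaneous moves after the deal.

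## Appendix: Proofs

Extra types with zero payoffs do not change $V$. It therefore suffices to treat $k=4$ with coins and $k=5$ without. We first define formulas and translate them into games. We then build formulas that compose functions, and use them to evaluate circuits.

### From Formulas to Games

Each nonzero type has a *register*, owned by that type's player and ranging over $[-1,1]$. There are at most three. Write $a$ for player one's registers and $b$ for player two's. A *formula* denotes a function $F(a,b)$, and is built from $0$ by four rules.

- **Shift:** $\gamma F+\ell$, where $\gamma\in\{\frac12,1,2\}$ and $\ell$ is affine with integer coefficients.
- **Sum:** $F+G$.
- **Reset:** $\operatorname{Re}_rF$ is the minimum of $F$ over register $r$ if player one owns $r$, and the maximum otherwise.
- **Choice:** $\operatorname{Ch}_1(F,G)(a,b)$ is the minimum of $\lambda F(a',b)+(1-\lambda)G(a'',b)$ over $\lambda\in[0,1]$ and register vectors with $\lambda a'+(1-\lambda)a''=a$. The rule $\operatorname{Ch}_2$ maximises, and splits $b$ in the same way.

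The mirror image of a formula exchanges the owners, exchanges the two choice rules, and negates every $\ell$. It denotes $-F$.

**Lemma 1.** *Let $F$ have height $d\ge2$ and coefficients of $O(d)$ bits. There is a game of depth $O(d)$, with payoffs of $O(d\log d)$ bits, such that*

$$V\big((1,o+a),(1,o+b)\big)=2^dF(a,b)$$

*for all register values, where every offset in $o$ is $2d+1$. The game has no coins if $F$ has no sums. In particular, $F$ is convex in $a$ and concave in $b$.*

**Proof.** We show that for a subformula of height $e$, and any integer offsets in $[2e+1,2d+1]$, some game has value equal to the subformula at all such points. Call this set of points the *window*. In the window, $x_0=y_0=1$ and $\|x\|_1,\|y\|_1\le W:=6d+7$. The formula $0$ is a leaf.

*Shifts and sums.* Adding a matrix $E$ to every leaf adds $x^\top Ey$ to the value. Every affine function of the registers has this form in the window, since for example $a_i=(x_i-o_ix_0)y_0$. Scaling the payoffs scales the value. A sum is a coin with doubled payoffs.

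*Fences.* For a linear form $\ell(x)$, let player two choose between a game and a copy of it with $\ell(x)y_0$ added. Since $V$ is superadditive in $y$, the new value is

$$\max_{y'+y''=y}\big[V(x,y')+V(x,y'')+\ell(x)y''_0\big]=V(x,y)+y_0\max\{0,\ell(x)\}.$$

Two such choices *fence* player one's register $i$, by adding the fine

$$2MW\,y_0\operatorname{dist}\big(x_i,\ [(o_i-1)x_0,\ (o_i+1)x_0]\big).$$

Here $M$ bounds the absolute payoffs of the unfenced games to which the current rule is applied.

*Choice.* For $\operatorname{Ch}_1$, fence all player one registers in both games, and put a player one node above them. Take a point in the window and a split $x=x'+x''$, with $\lambda=x'_0$. Register $i$ incurs no fine exactly when $x'_i$ lies in both

$$\lambda[o_i-1,o_i+1]\qquad\text{and}\qquad x_i-(1-\lambda)[o_i-1,o_i+1].$$

These intervals intersect, as both contain $\lambda x_i$. Move $x'_i$ to the nearest point of the intersection, adjusting $x''_i$ to match. The distance moved is the larger of the two violations. By (1), the unfenced values increase in total by at most $2MW$ times this distance, which is at most the fine removed.

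So some optimal split has no fines. Such splits have the form $x'=\lambda(1,o+a')$ and $x''=(1-\lambda)(1,o+a'')$, and homogeneity gives $\operatorname{Ch}_1$.

*Reset.* For player one's register $i$, build the inner game with offset $o_i-2$, and fence that register. Let $M'$ bound the resulting payoffs. Give player one a choice between this game and a leaf where type $i$ pays $0$ and every other type pays $M'$.

By (1), the other types gain nothing from the leaf. The value is therefore the minimum of the fenced value over weights $t\in[0,x_i]$ for type $i$. This interval contains the inner window $[o_i-3,o_i-1]$. By (1) and the fence, the minimum is attained in that window, as required.

Player two's rules are mirror images of these. Each rule adds at most seven levels. It multiplies the payoff bound by $O(W^2)$ and adds at most $2^{O(d)}$. We may take all bounds $M,M'$ to be powers of two that depend only on $d$ and $e$. Multiplying all payoffs by $2^d$ makes them integers. ∎

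**Lemma 2.** *Suppose one player owns both registers of a two-register formula of height $d$, with coefficients of $O(d)$ bits. Given a third register $z$, owned by either player, the same function has a formula without sums, of height $O(d)$ and with coefficients of $O(d)$ bits.*

**Proof.** By mirroring, assume that player one owns the two registers. The third register does not affect any rule applied to functions that are independent of it. Choose $\Lambda=2^{O(d)}$ so that every subformula is bounded by $\Lambda/2$ in absolute value. We replace each sum in turn.

If player one owns $z$, then $\operatorname{Ch}_2$ is a pointwise maximum, and

$$F+G=\operatorname{Re}_z\operatorname{Ch}_2(2F+\Lambda z,\ 2G-\Lambda z),$$

with the minimum attained at $z=(G-F)/\Lambda$.

Now suppose that player two owns $z$. For fixed $\lambda$, and $z',z''\in[-1,1]$,

$$\max_{\lambda z'+(1-\lambda)z''=z}\big[\lambda(z'-1)-(1-\lambda)(z''+1)\big]=-|z-(2\lambda-1)|. \tag{2}$$

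To see this, put $P=\lambda(1-z')$ and $P'=(1-\lambda)(1+z'')$. We are minimising $P+P'$ subject to $P'-P=z-(2\lambda-1)$, and one of the two can be taken to be zero.

Let $\Phi=\operatorname{Ch}_2(2F+\Lambda(z-1),\ 2G-\Lambda(z+1))$. By (2), with $t=2\lambda-1$,

$$\Phi=\max_{|t|\le1}\big[(1+t)F+(1-t)G-\Lambda|z-t|\big]=F+G+z(F-G).$$

Since $\Phi$ is convex in $a$, we have $\operatorname{Ch}_1(\Phi+\Lambda z,\Phi-\Lambda z)=\Phi-\Lambda|z|$. Applying $\operatorname{Re}_z$ gives $F+G$. ∎

### Composing Functions

From here on, formulas have two registers and coefficients in $\{-1,0,1\}$. Let $\mathcal F$ be the set of convex, piecewise linear, 1-Lipschitz functions on $[-1,1]$. For $f\in\mathcal F$ and $|t|\le1$, put

$$f^\circ(t)=\min_{|u|\le1}\,[f(u)-tu].$$

Then $f^\circ$ is concave and 1-Lipschitz. Since $f$ has a subgradient in $[-1,1]$ at every point, $f(u)=\max_{|t|\le1}[f^\circ(t)+tu]$.

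Let $[f]_r$ mean $f(r)$ if player one owns $r$, and $f^\circ(r)$ otherwise. Say that $f$ *has height $e$* if $[f]_r$ has a formula of height at most $e$, for either register $r$ and every assignment of owners. Say that a number $c$ has height $e$ if the constant $c$ has such a formula for every assignment. By mirroring, $-c$ then has height $e$ too.

The functions $u$, $-u$, and $0$ have constant height. Their transforms are $t-1$, $-t-1$, and $-|t|=\operatorname{Ch}_1(t,-t)$.

**Lemma 3.** *Suppose $h,p,q\in\mathcal F$ and the number $c$ have height $e$. Then $p+c$ and $\max\{p,q\}$ have height $e+O(1)$. If $|p-q|\le2$, then*

$$g=\frac{p+q}2+h\Big(\frac{p-q}2\Big)$$

*belongs to $\mathcal F$ and has height $e+O(1)$.*

**Proof.** First, $[p+c]_r=[p]_r+c$. Next, let $m_\lambda=\lambda p+(1-\lambda)q$. Writing $p$ and $q$ in terms of their transforms and applying the minimax theorem gives

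$$m_\lambda^\circ(t)=\max_{t',t''\in[-1,1]}\big[\lambda p^\circ(t')+(1-\lambda)q^\circ(t'')-|\lambda t'+(1-\lambda)t''-t|\big].$$

The transforms are 1-Lipschitz, so any mismatch in the last term can be removed without loss by moving $t'$ and $t''$ in the same direction. Hence, whoever owns $r$,

$$\text{in }\operatorname{Ch}_2([p]_r,[q]_r),\text{ the best split with weight }\lambda\text{ is worth }[m_\lambda]_r. \tag{3}$$

Thus $\operatorname{Ch}_2([p]_r,[q]_r)=\max_\lambda[m_\lambda]_r=[\max\{p,q\}]_r$. The last equality uses the minimax theorem if player two owns $r$.

Expanding $h$ in terms of $h^\circ$ gives $g=\max_\lambda\{h^\circ(2\lambda-1)+m_\lambda\}$. So $g\in\mathcal F$ and, using the minimax theorem in the same way,

$$[g]_r=\max_\lambda\big\{h^\circ(2\lambda-1)+[m_\lambda]_r\big\}. \tag{4}$$

Let $w$ be the other register. We claim that

$$[g]_r=\operatorname{Re}_w\Big([h]_w+\operatorname{Ch}_2\big([p]_r+\alpha,\ [q]_r+\beta\big)\Big),$$

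where $(\alpha,\beta)=(-w,w)$ if player one owns $w$, and $(\alpha,\beta)=(w-1,-w-1)$ otherwise.

In the first case, (3) shows that the right side is

$$\min_w\max_\lambda\big\{h(w)-(2\lambda-1)w+[m_\lambda]_r\big\}.$$

The term $[m_\lambda]_r$ is concave in $\lambda$. We may therefore exchange the minimum and maximum, which gives (4).

In the second case, different registers are split independently once $\lambda$ is fixed. By (2) and (3), the right side is

$$\max_{\lambda,w}\big\{h^\circ(w)-|w-(2\lambda-1)|+[m_\lambda]_r\big\}.$$

This equals (4) because $h^\circ$ is 1-Lipschitz. ∎

**Lemma 4.** *Let $f_1,\dots,f_m\in\mathcal F$ have height $e$ and satisfy $|f_t|\le2$. Put $\psi=(f_m/2)\circ\dots\circ(f_1/2)$. Then $\psi=(p-q)/2$ for some $p,q\in\mathcal F$ of height $e+O(\log(m+1))$. The number $\psi(0)$ also has height $e+O(\log(m+1))$.*

**Proof.** A single map is represented by the pair $(f_1,0)$. Otherwise, split the sequence in half. Suppose $(p_1,q_1)$ represents the first half $\psi_1$, and $(p_2,q_2)$ represents the second half. Set

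$$p=\tfrac12(p_1+q_1)+p_2\circ\psi_1,\qquad q=\tfrac12(p_1+q_1)+q_2\circ\psi_1.$$

Then $(p-q)/2=\psi$. Since $|\psi_1|\le1$, Lemma 3 applies, and each halving adds $O(1)$ to the height.

For the last claim, prepend $f_0=0$ to the sequence. Its pair is constant, and $p,q$ are constant whenever $p_1,q_1$ are. So the final pair is constant, and $\operatorname{Re}_r[p]_r$ and $\operatorname{Re}_r[q]_r$ denote the numbers $p$ and $q$, for either owner of $r$. Mirroring gives $-q$, and a sum and a shift give $\psi(0)=(p-q)/2$. ∎

**Lemma 5.** *If $c\in[0,1)$ has $l$ binary digits, then the function $|u-c|$ has height $O(\log(l+1))$.*

**Proof.** Let $\xi_1,\dots,\xi_l$ be the digits of $c$, least significant first. Starting from $0$, the maps $u\mapsto(u+\xi_t)/2$ produce $c$. By Lemma 4, both $c$ and $-c$ have height $O(\log(l+1))$. Apply Lemma 3 to $\max\{u-c,\,-u+c\}$. ∎

### Evaluating Circuits

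The value problem for topologically ordered NOR circuits of fan-in at most two is P-complete (Greenlaw, Hoover, and Ruzzo 1995). A gate with no inputs is true. We store the state of a circuit in one long integer, following the idea of Karloff and Ruzzo (1989).

**Lemma 6.** *For such a circuit with gates $1,\dots,n$, there are $m=4n-3$ integers $0\le J_t<8^{n+1}$ with the following property. If $U_0=0$ and $U_t=|U_{t-1}-J_t|$, then $U_m=0$ exactly when gate $n$ is true.*

**Proof.** Give gate $g$ the weight $\omega_g=8^{n+1-g}$ and a counter $\kappa_g\in\{0,1,2\}$, initially its fan-in. We maintain $U=\sum_g\kappa_g\omega_g$. The first constant $J_1$ loads the initial value.

Two consecutive steps with constant $\delta/2$ leave $U$ unchanged if $0\le U\le\delta/2$, and subtract $\delta$ if $U\ge\delta$. For $g=1,\dots,n-1$, apply such a pair of steps with

$$\delta=\omega_g+\sum_{\text{wires }g\to g'}\omega_{g'},$$

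and then another pair with $\delta=\omega_g$.

The invariant before gate $g$ is as follows. Earlier counters are zero, and every other counter is its gate's fan-in minus the number of its wires from false gates before $g$. In particular, $\kappa_g$ is the number of true inputs of $g$. The later counters contribute less than $2\omega_g/7$ to $U$.

If $\kappa_g=0$, then $g$ is true and neither pair changes $U$. Otherwise $g$ is false. The first pair then decrements $\kappa_g$, and decrements a successor's counter once for each outgoing wire. The second pair clears $\kappa_g$ if it is still nonzero. This preserves the invariant, and at the end $U=\kappa_n\omega_n$. ∎

**Proof of Theorem 2(b).** Membership follows from the sequence form linear program, after expanding the tree if it is given by a circuit.

For hardness, take the integers of Lemma 6 and put

$$u_t=\frac{U_t}{2^t8^{n+1}},\qquad c_t=\frac{J_t}{2^{t-1}8^{n+1}}.$$

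Then $u_t=|u_{t-1}-c_t|/2$, and each $c_t$ has $O(n)$ digits. By Lemmas 4 and 5, the number $u_m$ has height $d=O(\log n)$. It is zero if the circuit accepts, and positive otherwise.

For $k=4$, apply Lemma 1. For $k=5$, some player owns two of the three registers, so apply Lemma 2 first. Let $(x^*,y^*)$ be the centre of the window, and multiply every payoff $A(i,j)$ by $x^*_iy^*_j$. Under the uniform deal, the value is now a positive multiple of $u_m$. The depth is $O(\log n)$, and the tree has at least $n$ nodes.

It remains to check that the reduction is efficient. We identify a node of the game by following its path through the construction. This requires tracking an interval of steps, an interval of digits, the offsets, and a constant number of flags. A digit of $J_t$ is determined by the inputs of a single gate. A payoff is a sum of $O(d)$ terms, each an $O(d)$-bit integer times a power of two with exponent $O(d\log d)$. Given access to the wiring, each node can therefore be produced in space $O(d)$ and time polynomial in $d$.

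For explicit circuits, this is a logspace reduction. For a language in EXP, use the NOR circuit of the machine's computation tableau. It has exponentially many gates, and the inputs of any gate are computable in polynomial time. Then $d$ is polynomial, and the procedure above gives a polynomial-size circuit for the game. ∎

**Proof of Theorem 2(a).** We use iterated folding, as in depth separations for neural networks (Telgarsky 2016). Let $f_t(u)=|u-2\cdot4^{-t}|$ for $t=1,\dots,m$. The map $f_t/2$ folds $[0,4^{1-t}]$ onto $[0,4^{-t}]$, so the composition has $2^m$ linear pieces on $[0,1]$.

In its representation from Lemmas 4 and 5, one of the two functions, say $p$, has at least $2^{m-1}$ breakpoints. Each breakpoint $u$ gives a linear piece of $p^\circ$ with slope $-u$. So $[p]_r$ has at least $2^{m-1}$ pieces for either owner of $r$. Lemmas 1 and 2 give a game of depth $O(\log m)$ whose value has this many pieces along a segment on which only $x$, or only $y$, varies.

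Suppose the root table has $\rho$ entries $(x^l,v^l)$. Then

$$V(x,y)=\min\Big\{\sum_l\mu_l\,y\cdot v^l:\ \sum_l\mu_lx^l=x,\ \mu\ge0\Big\}.$$

The minimum is attained at a basis of $k_1$ columns, so $V$ always agrees with one of at most $\rho^{k_1}$ bilinear functions. Along the segment $V$ is convex or concave, and each of these functions contributes at most one piece. Hence $\rho\ge2^{(m-1)/k_1}$, and we may take $m=2^{\Omega(D)}$. ∎

**Proof of Theorem 3.** Apply the reduction of Theorem 2(b) to a circuit and to its negation. Put a player one node above the two games. After the final rescaling, the centre of each window is the all-ones range $\mathbf 1$.

In one branch, $V(1,y)=0$ throughout the window. By homogeneity, this holds for all $y$ near $\mathbf 1$. In the other branch, $V(1,\mathbf 1)=c>0$.

Let $v$ be the vector of best response counterfactual values against an optimal strategy in the zero branch. Then $\mathbf 1\cdot v=0$, while $y\cdot v\ge V(1,y)=0$ for all $y$ near $\mathbf 1$. This forces $v=0$. Taking that branch and playing this strategy is optimal in the whole game, so $(1,0)$ is the summary of an equilibrium strategy.

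A strategy that takes the other branch with probability $\lambda$ has $\mathbf 1\cdot v\ge\lambda c$. It can meet the summary only if $\lambda=0$. The first action therefore reveals whether the circuit accepts. ∎
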